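# Averaging in the Wild: How Much Lock-free Model Averaging Can SGD Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

LAP-SGD and LPP-SGD average the workers' models without a lock. A background process reads the model one coordinate at a time and later adds a correction one coordinate at a time, while gradient updates continue. Unlike an inconsistent gradient, this correction is not multiplied by the step size. We ask what fraction $\beta$ of it can be applied safely when up to $K$ updates fall into one averaging round and the step size is not reduced with $K$.

With a lock, $\beta=1$ is safe on every strongly convex quadratic. Without one, it can diverge in dimension three at any step size. We determine the safe weight up to constant factors: it is $\Theta(1/\log^2K)$ for smooth strongly convex objectives, and $\Theta(1/\log^2\min\{d,\log K\})$ for quadratics on $\mathbb R^d$. The convex guarantee allows stochastic gradients and Hogwild!-style updates, and rests on a nonlinear Rademacher–Menshov inequality. When full and partial backpropagation alternate, as in LPP-SGD, no positive weight is safe at step size $1/L$, even for $K=450$.

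## 1 Introduction

Stochastic gradient descent (SGD) minimizes an $L$-smooth function $f:\mathbb R^d\to\mathbb R$ by the iteration
$$x_{t+1}=x_t-\alpha g_t,$$
where $g_t$ estimates $\nabla f(x_t)$. In local SGD, several workers run this iteration and stop every $K$ steps to average their models. On a common convex objective the step size can be of order $1/L$, however large $K$ is [14, 24].

Chatterjee, Kungurtsev and Alistarh [2] removed the stop. In their methods LAP-SGD and LPP-SGD, a dedicated process on worker $q$ collects a snapshot $v^q$ of the local model $x^q$. It obtains the average $\bar v$ of all snapshots and performs
$$x^q[i]\mathrel{+}=\beta\,(\bar v[i]-v^q[i]),\qquad i=1,\dots,d, \tag{1}$$
with $\beta=1$. Neither the snapshot nor the write is locked. The snapshot may be a vector that never existed in memory, and the gradient updates react to a correction that is only partly written.

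In Hogwild! [20], an inconsistent read affects the model only through a gradient, so its effect carries a factor $\alpha$. In (1) there is no such factor. The analysis in [2] avoids the issue by taking $\alpha$ small in terms of $K$, so that the model barely moves during a round. But $K$ depends on the network and the process scheduler.

We ask whether lock-free averaging is safe at the step size that a single worker would use, and if not, how far $\beta$ must be reduced. Table 1 gives the answer.

| Gradients | Averaging | Strongly convex objectives | Safe weights | Result |
|---|---|---|---|---|
| full | locked | quadratic | all $\beta\le1$ | Proposition 4.1 |
| full | lock-free | quadratic, $d=3$ | not $\beta=1$ | Theorem 4.3 |
| full | lock-free | quadratic | up to $\Theta(1/\log^2\min\{d,\log K\})$ | Theorem 5.4 |
| full | lock-free | smooth | up to $\Theta(1/\log^2K)$ | Theorems 5.2, 5.3 |
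| full and partial | lock-free | quadratic | none | Theorem 4.4 |

*Table 1. In the first four rows $\alpha L\le1/50$ is fixed and $K$ is large. In the last row $\alpha L=1$ and $K=450$.*

Our two main contributions are:

1. A convergence theorem for lock-free averaging in which $\alpha$ does not depend on $K$, and neither $\alpha$ nor $\beta$ depends on the dimension or the number of workers.
2. Matching counterexamples. They use two workers and exact, up-to-date gradients, so the failures come from the averaging process and not from gradient noise or delay.

## 2 System and Optimization Model

There are $Q\ge2$ workers. They share a convex objective $f$ with an $L$-Lipschitz gradient and a minimizer $x^*$, and we put $f^*=f(x^*)$. Each worker keeps a model in shared memory, with atomic reads and atomic additions on single coordinates. It runs one or more *updaters* and one *averaging process*.

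| Notation | Description |
|---|---|
| $x[i]$, $e_i$, $P_i$ | Coordinate $i$ of $x$, the basis vector, the projection $e_ie_i^\top$ |
| $\mathbf 1$ | The all-ones vector |
| $\alpha$, $\beta$ | Step size, averaging weight in $(0,1]$ |
| $K\ge2$ | Bound on the updates of one worker in one round |
| $v^q_j$, $\delta^q_j$ | Snapshot of worker $q$ in round $j$, the difference $\bar v_j-v^q_j$ |
| $c$, $C$ | Positive absolute constants, which may change between uses |

*Table 2. Notation.*

**Time.** Following [15], the updates of a worker are numbered $0,1,2,\dots$ in the order in which they finish reading the model. The *time* on a worker is the number of its updates that have finished reading. The schedule of all operations is arbitrary but fixed in advance. Workers may run at different speeds.

**Gradients.** Update $t$ reads a vector $\hat x_t$, draws a fresh sample, and subtracts $\alpha g_t$ from the model. Conditionally on everything before the draw, $g_t$ has mean $\nabla f(\hat x_t)$ and $\mathbb E\|g_t-\nabla f(\hat x_t)\|^2\le\sigma^2$.

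**Assumption 2.1 (delays).** There is an integer $\tau\ge1$ with the following properties. Every read made by update $t$, or by the averaging process at time $t$, sees all updates numbered below $t-\tau$ and all corrections written before time $t-\tau$. Every round contains between $\tau$ and $K$ updates of each worker.

A schedule is *serial* if each gradient update is one indivisible operation and each round contains between $1$ and $K$ updates of each worker. The averaging process may still be interrupted between coordinates. Serial schedules satisfy Assumption 2.1 with $\tau=1$.

**Safety.** Fix $\alpha$, $K$ and a class of strongly convex objectives. A weight $\beta$ is *safe* if, with exact gradients, all models converge to $x^*$ for every objective in the class, every $Q$, every serial schedule and all initial models.

## 3 Algorithm

We study Algorithm 1 of [2] with the weight $\beta$ inserted.

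> **Updater.** Repeat: read the model, compute a gradient, and subtract $\alpha$ times the gradient in place.
>
> **Averaging process of worker $q$.** For $j=0,1,2,\dots$:
> 1. For $i=1,\dots,d$, read $v^q_j[i]:=x^q[i]$.
> 2. Obtain $\bar v_j=\frac1Q\sum_pv^p_j$ by all-reduce and set $\delta^q_j=\bar v_j-v^q_j$.
> 3. For $i=1,\dots,d$, add $\beta\,\delta^q_j[i]$ to $x^q[i]$.

**Block selection.** In LAP-SGD every update uses the full gradient. In LPP-SGD each updater owns a block of coordinates. After an initial phase, it alternates between the full gradient and the partial gradient of its block. Gradients are full throughout this paper, except in Theorem 4.4.

**Rounds.** Measure time from the start of a round that contains $n$ updates. Coordinate $i$ is read at time $r_i$ and written at time $w_i$, where
$$0\le r_1\le\dots\le r_d\le w_1\le\dots\le w_d\le n .$$
These numbers may depend on the worker and the round. The case $r_1=0$, $w_d=n$ occurs in [2] when a round outlasts the synchronization interval, because the next round then starts at once. We call the averaging *locked* if always $r_1=r_d$ and $w_1=w_d$. Updates still continue during the all-reduce.

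Let $z^q_j$ be the initial model of worker $q$ plus all its updates and corrections from rounds before $j$. Under a serial schedule this is its model at the start of round $j$.

**Quadratics.** Let $f(x)=\frac12x^\top Hx$, $A=I-\alpha H$ and $s_i=n-w_i$. With exact gradients, a serial round on one worker is
$$v=Rz,\qquad z'=A^nz+\beta W\delta,\qquad R=\sum_iP_iA^{r_i},\qquad W=\sum_iA^{s_i}P_i . \tag{2}$$

## 4 Diverging Executions

In this section schedules are serial and gradients are exact. We first record that communication delay alone does no harm on quadratics.

**Proposition 4.1.** *For $\alpha<1/L$ and any $K$, locked averaging with any $\beta\in(0,1]$ is safe on strongly convex quadratics.*

*Proof.* Along an eigenvector of $A$ with eigenvalue $\lambda\in(0,1)$, a round acts on $\mathbb R^Q$ as $\operatorname{diag}(\lambda^{s^q})\,B\,\operatorname{diag}(\lambda^{r^q})$, where
$$B=\operatorname{diag}(\lambda^{w^q-r^q})-\beta\,(I-\mathbf 1\mathbf 1^\top/Q).$$
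The matrix $B$ is symmetric with spectrum in $(-1,1]$. It preserves the norm of a nonzero vector only if that vector is constant and $w^q=r^q$ for all $q$. The product could then have norm one only if also $r^q=s^q=0$, that is, if the round were empty. Hence each of the finitely many possible rounds is a strict contraction. ∎

For two workers, our quadratic examples have round maps of the form
$$M=\begin{pmatrix}F_1&0\\0&F_2\end{pmatrix}-\frac\beta2\begin{pmatrix}G&-G\\-G&G\end{pmatrix}. \tag{3}$$

**Lemma 4.2.** *Suppose that $F_1-F_2$ is invertible and $M$ has an eigenvalue of modulus greater than one. Then, for almost every common initial model, the average $\bar z_j=(z^1_j+z^2_j)/2$ is unbounded.*

*Proof.* Let $(y^1,y^2)$ be a left eigenvector for that eigenvalue. We have $M(x,x)=(F_1x,F_2x)$. If $y^1+y^2=0$, this gives $(y^1)^\top(F_1-F_2)=0$, which is impossible. So $(y^1+y^2)^\top x\ne0$ for almost every $x$, and the orbit of $(x,x)$ is unbounded. Finally, $2\bar z_{j+1}=2F_2\bar z_j+(F_1-F_2)z^1_j$, so a bounded average would make the whole orbit bounded. ∎

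### Removing the lock

**Theorem 4.3.** *Let $\beta=1$, $Q=2$ and*
$$H=\begin{pmatrix}6&5&3\\5&6&5\\3&5&6\end{pmatrix}.$$
*For every $\alpha\in(0,1/L)$ there is a periodic serial schedule under which the average model is unbounded, for almost every common initial model. Only one update interrupts each snapshot, and only one interrupts each write.*

*Proof.* The eigenvalues of $H$ are $3$ and $(15\pm\sqrt{209})/2$, so $H$ is positive definite. Both workers use $r=(0,1,1)$ and $s=(1,1,0)$, with round lengths $n$ and $n+1$. The round map is (3) with $F_1=A^n$, $F_2=A^{n+1}$ and $G=WR$.

The matrix $G$ has the same spectrum as $RW$, and $(RW)_{ik}=(A^{r_i+s_k})_{ik}$. Therefore
$$\det(I-RW)=\alpha^3\det\begin{pmatrix}6&5&0\\10-75\alpha&12-86\alpha&5\\6-61\alpha&10-75\alpha&6\end{pmatrix}=-\alpha^3(18+121\alpha)<0 .$$
So $G$ has a real eigenvalue greater than one. Since $F_1,F_2\to0$ as $n\to\infty$, Lemma 4.2 applies for large $n$. ∎

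### Adding partial backpropagation

Section 5 shows that a smaller weight repairs Theorem 4.3. It cannot repair the next example.

**Theorem 4.4.** *Consider the alternating phase of LPP-SGD with $Q=2$, $d=32$, one updater per coordinate and $\alpha=1/L$. There is a periodic serial schedule with $K=450$ such that the following holds. For every $\beta\in(0,1]$, there are a strongly convex quadratic and a common initial model for which the average model is unbounded.*

*Proof.* Let $O=-(I_4-\frac12\mathbf 1\mathbf 1^\top)^{\otimes2}$. This matrix is symmetric and orthogonal, and each row has six entries $\frac14$ and ten entries $-\frac14$. Hence
$$H_0=\frac12\begin{pmatrix}I&O\\O&I\end{pmatrix}$$
is an orthogonal projection with $H_0\mathbf 1=0$. Put $\Pi=I-H_0$ and $H=H_0+\mu\Pi$ with $0\le\mu<1$, so that $\alpha=L=1$. Let $S_i$ consist of the six indices $b$ with $(H_0)_{bi}=\frac18$.

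Each round begins with an uninterrupted snapshot. Then, for $i=1,\dots,32$:

1. The averaging process writes coordinate $i$.
2. The updaters in $S_i$, followed by updater $i$, make their block updates.
3. The same seven updaters make their full updates.

This makes 448 updates. On worker 2, updater 1 also makes a block update and a full update during the all-reduce. A full update is the map $(1-\mu)\Pi$, so rounds act on pairs of models in $\ker H_0$.

Take $\mu=0$, and suppose that $\gamma e_i$ is added to a model in $\ker H_0$. The indices in $S_i$ lie in one half of the coordinates and do not interact. Each of their block updates therefore subtracts $\gamma/8$. The block update of $i$ then subtracts $\gamma/2-6\gamma/64=13\gamma/32$. Full updates preserve the sum of the coordinates. In total this sum changes by
$$\gamma\Big(1-\frac68-\frac{13}{32}\Big)=-\frac{5\gamma}{32}.$$
The updaters have reversed the sign of the correction. One round thus multiplies $\langle\mathbf 1,z^1-z^2\rangle$ by $1+5\beta/32$.

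By continuity, the round map has an eigenvalue of modulus greater than one for small $\mu>0$. It has the form (3) on $\ker H_0$, with $F_2=F_1B$ and $B=(1-\mu)\Pi(I-\mu P_1)$. Since $\|B\|<1$ and $F_1\to I$ as $\mu\to0$, Lemma 4.2 applies. ∎

## 5 Convergence Theory

The analysis uses two views of a worker's model.

**Virtual iterate.** Let $x^q_t$ be the initial model of worker $q$, plus its updates numbered below $t$, plus all corrections written at times up to $t$. Under a serial schedule this is the vector read by update $t$.

**Torn view.** A *torn view* of a sequence $x_0,\dots,x_{n-1}$ is a vector $\tilde x$ with $\tilde x[i]=x_{t(i)}[i]$ for some deterministic times $t(i)$.

The snapshot is essentially a torn view of the iterates. So is the vector of values that the correction meets as it is written. If these two vectors were equal, averaging could only reduce the total squared distance to $x^*$. The next lemma bounds their difference. In it, as in Appendix A, $\|u\|^2$ and $\langle u,u'\rangle$ denote the expectations of these quantities.

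**Lemma 5.1 (nonlinear Rademacher–Menshov inequality).** *Let $\ell\ge1$ be an integer and $n\le2^\ell$. Let $x_0,\dots,x_{n-1}$ and $y_1,\dots,y_{n-1}$ be square-integrable random vectors, with the $y_t$ supported on disjoint deterministic sets of coordinates. Suppose that numbers $\phi_t,\epsilon_t\ge0$ satisfy*
$$\|x_{t+1}-x_a\|^2\le\|x_t-x_a\|^2+\phi_a-\phi_t+2\langle y_{t+1},x_t-x_a\rangle+\epsilon_t \tag{4}$$
*for all $0\le a\le t<n-1$. Put $S=\sum_{t<n}(\phi_t+\epsilon_t)$ and $Y=\sum_ty_t$. Then every torn view satisfies*
$$\|\tilde x-x_0\|\le5\ell\sqrt S+7\ell^2\|Y\| .$$

For SGD, (4) follows from convexity and smoothness, with $\phi_t=2\alpha\,\mathbb E[f(x_t)-f^*]$. This leads to the main theorem.

**Theorem 5.2.** *Let Assumption 2.1 hold, and let*
$$\alpha\le\frac1{50L\tau},\qquad\beta\le\frac1{1600\lceil\log_2K\rceil^2}.$$
*Let $T$ be the total number of updates of all workers in rounds $0,\dots,J-1$. Then*
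$$\sum_q\mathbb E\|z^q_J-x^*\|^2+\alpha\sum_{q,t}\mathbb E[f(x^q_t)-f^*]+\beta\sum_{q,\,j<J}\mathbb E\|\delta^q_j\|^2\le\sum_q\|z^q_0-x^*\|^2+4\tau\alpha^2\sigma^2T,$$
*where the middle sum runs over those $T$ updates.*

By convexity, the mean of the $T$ virtual iterates has expected suboptimality at most
$$\frac{\sum_q\|z^q_0-x^*\|^2}{\alpha T}+4\tau\alpha\sigma^2,$$
which does not involve $K$. If $\sigma=0$, the squared disagreements are summable. If $f$ is also strongly convex, all models converge to $x^*$, so these weights are safe.

The order of the weight cannot be improved.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $\alpha<1/L$, $\alpha LK\ge C$ and $C/\log^2(\alpha LK)\le\beta\le1$. Then there are an $L$-smooth strongly convex function, a serial schedule and a point $x_0\ne0$ such that, with exact gradients,*
$$z^1_j=x_0,\qquad z^2_j=-x_0\qquad\text{for all }j,$$
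*while $x^*\neq0$. No update occurs during the snapshots or the all-reduce.*

Thus the unlocked write alone can keep the workers apart forever, with their average at the wrong point. On quadratics the effect is exponentially weaker, but it is still unbounded.

**Theorem 5.4.** *Consider $L$-smooth strongly convex quadratics on $\mathbb R^d$.*

1. *If $\alpha\le1/L$, every $\beta\le c/\log^2(2+\min\{d,\log K\})$ is safe, and convergence is geometric.*
2. *If $\alpha<1/L$ and $D:=\min\{d,\log(\alpha LK)\}\ge C$, no $\beta\ge C/\log^2D$ is safe. For some objective and schedule, the average model is unbounded for almost every common initial model.*

Part 1 covers the step size of Theorem 4.4, so the failure there is due to the partial gradients. Lemma 5.1 and Theorem 5.2 are proved in Appendix A, Theorem 5.3 in Appendix B, and Theorem 5.4 in Appendix C.

## 6 Related Work

Several methods overlap averaging with computation, including Overlap-Local-SGD [23] and Streaming DiLoCo [4]. The recent analysis closest to ours is that of LOSCAR-SGD [17], which applies (1) with $\beta=1$ to a random subset of coordinates. Its snapshot and its merge are each instantaneous, and it requires $\alpha\le1/(8LK)$. Both [2] and [17] cover non-convex objectives, which we do not. We know of no earlier bound on the safe weight of a non-atomic correction when $\alpha LK$ is large.

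Inconsistent reads by gradient updates are treated in [15, 16, 19], and our handling of $\tau$ follows the perturbed iterate method of [15, 16]. Divergence of asynchronous linear iterations goes back to Chazan and Miranker [3]. There the updates use stale values, whereas every gradient in our counterexamples is current.

Dyadic chaining for orthogonal series, and its sharpness through a Hilbert-type matrix, belong to the classical Rademacher–Menshov theory [13]. The same triangular truncation appears in the analysis of Gauss–Seidel iterations [18]. Pointwise behavior of powers of a self-adjoint contraction was studied by Stein [22] and Burkholder [1], and iterated logarithms occur in Gaposhkin's ergodic theorems [5]. Our linear estimate, Lemma C.1, is of this classical kind and we do not claim it as new. In Lemma 5.1, by contrast, the increments of the iterates are not assumed orthogonal and there is no spectral decomposition.

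Comparing an iterate with earlier iterates, as in (4), comes from last-iterate analysis [21], where logarithmic losses are also unavoidable [8]. Path lengths of unperturbed gradient descent are bounded in [7]. The device of realizing a cycle by the squared distance to a polytope is taken from Goujaud, Taylor and Dieuleveut [6]. Other ways to hide communication cost are developed in [10, 11, 12].

## 7 Stability Discussion

An averaging round with weight $\beta$ removes about $2\beta\|\delta\|^2$ from the squared distance to $x^*$. The updates that interleave with the write can put back an amount of order $\beta^2\log^2K\,\|\delta\|^2$. The two terms balance at the threshold of Theorems 5.2 and 5.3.

The source of the logarithm has a simple geometric form. Take a point of a closed convex set, add a vector $y$, and project back. The point moves by at most $\|y\|$. If $y$ is added one coordinate at a time, with a projection after each, the largest possible movement is $\Theta(\log d)\,\|y\|$. This is proved in Remark B.2.

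Our results have several limits. They concern worst-case schedules, and we report no experiments. The constants are not optimized, so Theorems 5.2–5.4 give orders of growth and not tuning rules. Theorem 5.2 does not assert a linear speedup in $Q$. The cycle of Theorem 5.3 starts from distinct models. Theorem 4.4 is proved for $\alpha=1/L$ and 32 updaters only.

## 8 Conclusion

Removing the lock from model averaging changes its stability, even on quadratics. With full gradients on a convex objective, stability is restored by a weight of order $1/\log^2K$, with no dependence of the step size on $K$, and this order is optimal. With partial backpropagation the updaters can reverse the correction, and no weight is safe. The safe weight under random schedules, and the case of two or three blocks, remain open.

## Appendix A: Convergence Theory

### A.1 The Proof Overview

A torn view is controlled by the quadratic variations of the iterates on $\ell+1$ nested time grids. By (4), each of these variations is in turn controlled by torn views. Combining the two estimates proves Lemma 5.1. The grid points are placed where $\phi_t$ is small, which keeps the term $\phi_a$ in (4) from accumulating. Theorem 5.2 then follows from an energy estimate for each round.

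Throughout this appendix, squared norms and inner products include the expectation.

### A.2 Proof of Lemma 5.1

**Grids.** For $h=0,\dots,\ell$, partition the nonnegative integers into the cells
$$\{0\},\qquad[2^k,2^{k+1})\quad(0\le k<h),\qquad[k2^h,(k+1)2^h)\quad(k\ge1).$$
Each cell is at most twice as long as its predecessor. Each cell of level $h+1$ is a union of at most two cells of level $h$.

Intersect the cells with $[0,n)$ and mark the first minimizer of $\phi$ in each nonempty cell. Call the marked set $\mathcal M_h$. Then
$$\{0,\dots,n-1\}=\mathcal M_0\supseteq\dots\supseteq\mathcal M_\ell\ni0,\qquad|\mathcal M_\ell|\le\ell+1 .$$
If $a<b$ are consecutive in $\mathcal M_h$ and $I$ is the cell of $a$, then $b-a\le3|I|$. Hence
$$(b-a)\phi_a\le3\sum_{t\in I}\phi_t . \tag{5}$$
Let $V_h$ be the sum of $\|x_b-x_a\|^2$ over consecutive $a<b$ in $\mathcal M_h$, and let $V=\max_hV_h$.

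**From variations to torn views.** Let $\pi_h(t)$ be the last point of $\mathcal M_h$ not after $t$. For a torn view $\tilde x$ with times $t(i)$, put $\tilde x_h[i]=x_{\pi_h(t(i))}[i]$, so that $\tilde x_0=\tilde x$.

Each cell of level $h+1$ contains at most one point of $\mathcal M_h\setminus\mathcal M_{h+1}$. So $\pi_h(t)$ is at most two steps of $\mathcal M_h$ after $\pi_{h+1}(t)$. Cauchy–Schwarz in each coordinate gives $\|\tilde x_h-\tilde x_{h+1}\|^2\le2V_h$, and likewise $\|\tilde x_\ell-x_0\|^2\le\ell V_\ell$. Therefore
$$\|\tilde x-\tilde x_h\|\le\ell\sqrt{2V},\qquad\|\tilde x-x_0\|\le(1+\sqrt2)\,\ell\sqrt V . \tag{6}$$

**From torn views to variations.** For consecutive $a<b$ in $\mathcal M_h$, sum (4) over $a\le t<b$. Then sum over the pairs and use (5):
$$V_h\le3S+2\sum_{t<\max\mathcal M_h}\langle y_{t+1},x_t-x_{\pi_h(t)}\rangle .$$
Choose $t(i)=t$ on the support of $y_{t+1}$. The last sum is then the inner product of $\tilde x-\tilde x_h$ with a restriction of $Y$ to some coordinates. By (6),
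$$V\le3S+2\sqrt2\,\ell\|Y\|\sqrt V,\qquad\text{so}\qquad\sqrt V\le\sqrt{3S}+2\sqrt2\,\ell\|Y\| .$$
Substituting this into (6) proves the lemma. ∎

### A.3 Proof of the Main Convergence Theorem

**One update.** Fix a worker and a round $j$ with $n$ updates, and measure time from the start of the round. Let $y_t$ be the part of $\beta\delta_j$ written at time $t$. Then
$$x_0=z_j+y_0,\qquad x_{t+1}=x_t-\alpha g_t+y_{t+1}\quad(0\le t<n),$$
where $x_n$ stands for $z_{j+1}$. Convexity and smoothness give, pointwise and for any $u$,
$$\nabla f(\hat x_t)^\top(x_t-u)\ge f(x_t)-f(u)-\tfrac L2(x_t-\hat x_t)^\top(x_t-\hat x_t).$$
Let $u$ be $x^*$ or $x_a$ with $a\le t$. Then $u$, $x_t$ and $\hat x_t$ are determined before the sample of update $t$ is drawn. Put $\phi(u)=2\alpha\,\mathbb E[f(u)-f^*]$ and $\phi_t=\phi(x_t)$. Expanding the square yields
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2+\phi(u)-\phi_t+2\langle y_{t+1},x_t-u\rangle+\epsilon_t, \tag{7}$$
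$$\epsilon_t=\alpha L\|x_t-\hat x_t\|^2+2\alpha^2\|g_t\|^2+2\|y_{t+1}\|^2 .$$
So Lemma 5.1 applies to $x_0,\dots,x_{n-1}$, with $\ell=\lceil\log_2K\rceil$ and $\|Y\|\le\beta\|\delta_j\|$.

**One round.** Sum (7) with $u=x^*$, and use $\|x_0-x^*\|^2\le\|z_j-x^*\|^2+2\langle y_0,x_0-x^*\rangle$. This gives
$$\|z_{j+1}-x^*\|^2\le\|z_j-x^*\|^2-\sum_{t<n}\phi_t+\sum_{t<n}\epsilon_t+2\beta\langle\delta_j,\tilde x-x^*\rangle, \tag{8}$$
where $\tilde x$ is the torn view with times $\max(w_i-1,0)$.

Let $\tilde v$ be the torn view with times $\max(r_i-1,0)$. The averaging process sees its own earlier writes, so Assumption 2.1 gives
$$|v_j[i]-\tilde v[i]|\le|y_0[i]|+\alpha\sum_{k=r_i-\tau}^{r_i-1}|g_k[i]| .$$
Negative indices refer to the previous round, and those terms are zero if $j=0$. Put $\Gamma_j=\tau\alpha^2\sum_{0\le t<n}\|g_t\|^2$ and $\Gamma_{-1}=0$. Applying Lemma 5.1 to both $\tilde x$ and $\tilde v$, we obtain
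$$\|\tilde x-v_j\|\le10\ell\sqrt S+15\ell^2\beta\|\delta_j\|+\sqrt{\Gamma_{j-1}+\Gamma_j}.$$
By Young's inequality,
$$2\beta\langle\delta_j,\tilde x-v_j\rangle\le\big(\tfrac12+30\ell^2\beta\big)\beta\|\delta_j\|^2+400\beta\ell^2S+4\beta(\Gamma_{j-1}+\Gamma_j). \tag{9}$$

**All workers and rounds.** Since $\sum_q\delta^q_j=0$,
$$\sum_q\langle\delta^q_j,v^q_j-x^*\rangle=-\sum_q\|\delta^q_j\|^2 . \tag{10}$$
Let $\Phi$, $\mathcal E$, $\Gamma$, $\Delta$ and $X$ be the totals of $\phi_t$, $\epsilon_t$, $\Gamma_j$, $\|\delta_j\|^2$ and $\|x_t-\hat x_t\|^2$ over all workers and all rounds before $J$. Put $Z_j=\sum_q\|z^q_j-x^*\|^2$. As $\beta\ell^2\le1/1600$, (8)–(10) give
$$Z_J-Z_0\le-\tfrac34\Phi-1.48\,\beta\Delta+\tfrac54\mathcal E+8\beta\Gamma . \tag{11}$$

**Gradient delays.** The difference $x_t-\hat x_t$ consists of parts of the preceding $\tau$ updates and of corrections written at times in $[t-\tau,t]$. That interval meets at most three rounds. Hence
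$$X\le2\tau\Gamma+6(\tau+1)\beta^2\Delta\le2\tau\Gamma+12\tau\beta^2\Delta .$$
Also $\|\nabla f(x_t)\|^2\le L\phi_t/\alpha$, so
$$\|g_t\|^2\le\sigma^2+2L\phi_t/\alpha+2L^2\|x_t-\hat x_t\|^2 .$$
With $\eta=\alpha L\tau\le1/50$, these bounds imply
$$\Gamma\le\tau\alpha^2\sigma^2T+2\eta\Phi+4\eta^2\Gamma+24\eta^2\beta^2\Delta,\qquad\mathcal E\le(2+2\eta)\Gamma+(2+12\eta)\beta^2\Delta .$$
The first inequality gives $\Gamma\le1.01\,\tau\alpha^2\sigma^2T+0.05\,\Phi+\beta^2\Delta$. Consequently
$$\tfrac54\mathcal E+8\beta\Gamma\le3\Gamma+3\beta^2\Delta\le4\tau\alpha^2\sigma^2T+0.15\,\Phi+6\beta^2\Delta .$$
Substituting into (11) gives $Z_J+\frac12\Phi+\beta\Delta\le Z_0+4\tau\alpha^2\sigma^2T$, which is Theorem 5.2. ∎

## Appendix B: A Cycle for Convex Objectives

We prove Theorem 5.3. By scaling, take $L=1$. We first build a closed loop that is traversed by adding $e_1,\dots,e_N$ in turn and projecting onto a polytope. We then replace each projection by gradient steps.

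### B.1 A Logarithmic Profile

Let $N=2N'+1$ and index the coordinates by $\mathbb Z_N$. Put $\psi(k)=\log^2(1+|k|_N)$, where $|k|_N$ is the cyclic distance from $k$ to $0$. Define
$$a(k)=\psi(k)-\psi(k-1),\qquad\rho(h)=\sum_{k\in\mathbb Z_N}a(k)\,\psi(k+h).$$

**Lemma B.1.** *There is an absolute constant $C_0$ such that $|\rho(h)-\rho(0)|\le C_0\psi(h)$ for all $h$.*

*Proof.* Since $a(1-k)=-a(k)$ and $a(N'+1)=0$,
$$\rho(h)=\sum_{k=1}^{N'}a(k)\,[\psi(k+h)-\psi(h+1-k)].$$
In particular $\rho(-h-1)=-\rho(h)$. It therefore suffices to show $|\rho(h)|\le C\log^2(3m)$ for $0\le h\le N'$, where $m=h+1$.

For $1\le k\le N'$ we have $|m-k|\le|k+h|_N\le k+h$. For $u\ge u'\ge1$ we have $\log^2u-\log^2u'\le2\log u\,\log(u/u')$. Applying this to both factors gives
$$0\le\rho(h)\le4\sum_{k\ge1}\frac{\log^2(k+m)}k\,\log\frac{k+m}{1+|m-k|}.$$
Split the sum into three ranges.

- For $k\le m/2$, the last logarithm is at most $4k/m$. These terms sum to at most $2\log^2(3m)$.
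- For $m/2<k\le2m$, the terms sum to at most $\frac4m\log^2(3m)\sum_{i=1}^{3m}\log\frac{3m}i\le12\log^2(3m)$.
- For $k>2m$, the last logarithm is at most $4m/k$. These terms sum to at most $4m\sum_{k>2m}k^{-2}\log^2(2k)\le C\log^2(3m)$. ∎

Fix $\varepsilon=1/(10C_0)$ and define $\xi_t\in\mathbb R^N$ by $\xi_t[i]=-\varepsilon\psi(t-i)$. All the $\xi_t$ have the same coordinate sum. Moreover,
$$\langle\xi_{t-1}+e_t-\xi_t,\ \xi_t-\xi_s\rangle=\varepsilon\psi(s-t)-\varepsilon^2\big(\rho(0)-\rho(s-t)\big)\in[0.9,\,1.1]\cdot\varepsilon\psi(s-t). \tag{12}$$

### B.2 Two Opposite Loops

Put $\Psi=\varepsilon\psi(N')$, which is of order $\log^2N$. Assume $20/\Psi\le\beta\le1$.

Call $t$ *near* if $\psi(t)<0.9\,\psi(N')$. The fraction $\omega$ of near indices is at most $2N^{-0.05}$. Define
$$\theta_t=\begin{cases}-\Psi,&t\text{ near},\\[2pt]\dfrac{1+\omega\Psi}{1-\omega},&\text{otherwise},\end{cases}\qquad b_t=\frac1N\sum_{k=1}^t(1-\theta_k).$$
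The $\theta_t$ have mean one, so $b_t$ is $N$-periodic, and $|b_t-b_s|\le\omega(1+\Psi)$. Set
$$x_t=\xi_t-\xi_0+(b_t-1/\beta)\mathbf 1,\qquad\nu_t=x_{t-1}+e_t-x_t .$$
Then $x_N=x_0=-\mathbf 1/\beta$ and $\langle\nu_t,\mathbf 1\rangle=\theta_t$.

The quantity $\langle\nu_t,x_t-x_s\rangle$ equals the left side of (12) plus $\theta_t(b_t-b_s)$. The added term tends to zero uniformly as $N\to\infty$, and it vanishes for $s=t$. So for $N$ above an absolute constant we have $\theta_t\le2$ and
$$0.8\,\varepsilon\psi(s-t)\le\langle\nu_t,x_t-x_s\rangle\le1.2\,\varepsilon\psi(s-t). \tag{13}$$

To compare with the opposite loop, write
$$\langle\nu_t,x_t+x_s\rangle=2\langle\nu_t,x_t-x_0\rangle-\langle\nu_t,x_t-x_s\rangle-2\theta_t/\beta .$$
For near $t$ this is at least $-1.2\Psi+2\Psi$. For other $t$ it is at least $1.44\Psi-1.2\Psi-4/\beta$. In both cases
$$\langle\nu_t,x_t+x_s\rangle\ge0.04\,\Psi . \tag{14}$$

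### B.3 The Objective and the Schedule

The norms $\|\nu_t\|$ are bounded by an absolute constant, because $\sum_ka(k)^2$ and $(1+\Psi)/\sqrt N$ are. By (13) and (14), there is an absolute $\gamma_0>0$ such that for $0<\gamma\le\gamma_0$ the points $p_t=x_t-\gamma\nu_t$ satisfy
$$\langle\nu_t,p_t-p_s\rangle>0\quad(s\ne t),\qquad\langle\nu_t,p_t+p_s\rangle>0\quad(\text{all }s). \tag{15}$$
Choose $k=\lceil C/\alpha\rceil$ so that $\vartheta=(1-\alpha)^k$ gives $\gamma:=\vartheta/(1-\vartheta)\le\gamma_0$.

Put $x^*=p_0/2$, which is nonzero by (15). For $\mu\in(0,1)$ define
$$\mathcal C=\operatorname{conv}\Big\{\frac{\pm p_s-\mu x^*}{1-\mu}:s\in\mathbb Z_N\Big\},\qquad f(x)=\frac{1-\mu}2\operatorname{dist}(x,\mathcal C)^2+\frac\mu2\|x-x^*\|^2 .$$
This function is $1$-smooth and $\mu$-strongly convex. Its minimizer is $x^*$, because $x^*\in\mathcal C$. Its gradient is $x-(1-\mu)\operatorname{proj}_{\mathcal C}(x)-\mu x^*$.

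The inequalities (15) are strict and finite in number. So for small $\mu$ and all $\lambda\in[\gamma,1+\gamma]$, the point $\pm(p_t+\lambda\nu_t)$ projects to the vertex $(\pm p_t-\mu x^*)/(1-\mu)$. There $\nabla f=\pm\lambda\nu_t$, and a gradient step multiplies $\lambda$ by $1-\alpha$. Since $\vartheta(1+\gamma)=\gamma$, exactly $k$ steps carry
$$\pm(x_{t-1}+e_t)=\pm\big(p_t+(1+\gamma)\nu_t\big)\qquad\text{to}\qquad\pm(p_t+\gamma\nu_t)=\pm x_t .$$

Start the workers at $\pm x_0$, and take the snapshots and the all-reduce without interruption. The corrections are $\mp\beta x_0=\pm\mathbf 1$. After each coordinate is written, let each worker make $k$ updates. The workers visit $\pm x_1,\dots,\pm x_N=\pm x_0$, so the round repeats forever.

The round has $Nk$ updates. Take $N$ to be the largest odd integer with $Nk\le K$. Then $N\ge c\alpha K$, and the hypotheses of Theorem 5.3 ensure that $N$ is large and $\beta\ge20/\Psi$. ∎

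**Remark B.2.** Let $\mathcal C\subset\mathbb R^d$ be closed and convex, let $x_0\in\mathcal C$, and put $x_t=\operatorname{proj}_{\mathcal C}(x_{t-1}+y[t]e_t)$ for $t=1,\dots,d$. Then (4) holds with $\phi_t=0$ and $\epsilon_t=y[t+1]^2$. Summing (4) with $a=0$ and applying Lemma 5.1 gives
$$\|x_d-x_0\|\le5\lceil\log_2(d+1)\rceil\,\|y\| .$$
This order is attained with $d=N$, $\mathcal C=\operatorname{conv}\{\xi_s\}$, $x_0=\xi_0$ and $y=e_1+\dots+e_{N'}$. By (12) the final point is $\xi_{N'}$. For large $N$ and $|i|_N\le N/8$ we have $\psi(N'-i)-\psi(i)\ge c\log N$, so $\|\xi_{N'}-\xi_0\|\ge c\sqrt N\log N$.

## Appendix C: Quadratic Objectives

### C.1 Safe Weights

**Lemma C.1.** *Let $0\preceq A\preceq I$ and $n\ge1$. Every torn view $\tilde x$ of $x,Ax,\dots,A^nx$ satisfies*
$$\|\tilde x-x\|\le C\log\big(2+\min\{d,\log n\}\big)\,\|x-A^nx\| .$$

*Proof.* For any times $0\le t_0<\dots<t_k\le n$,
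$$\sum_h\|A^{t_h}x-A^{t_{h+1}}x\|^2\le\|x-A^nx\|^2,$$
because for each eigenvalue $\lambda$ the increments of $\lambda^t$ have one sign.

Suppose that the torn view uses $k\ge1$ distinct positive times. Number them $1,\dots,k$, and pass from each index to $0$ by deleting its binary digits, lowest first. For each digit, the increments involved lie over non-overlapping time intervals. Thus $\|\tilde x-x\|\le(1+\log_2k)\|x-A^nx\|$. We always have $k\le d$.

Alternatively, round each positive time down to a power of two, so that $k\le1+\log_2n$. By Cauchy–Schwarz, the squared norm of the rounding error is at most $\sum_{t<n}t\,\|A^t(I-A)x\|^2$. This is at most $\|x-A^nx\|^2$, because $\sum_tt\,c_t^2\le(\sum_tc_t)^2$ for the nonincreasing sequence $c_t=\lambda^t(1-\lambda)$. ∎

*Proof of Theorem 5.4, part 1.* Translate so that $x^*=0$. Let $\Lambda\ge1$ bound the factor in Lemma C.1 for horizons up to $2K$. In (2), put
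$$\mathcal D=\|z\|^2-\|A^nz\|^2\ge\|z-A^{2n}z\|^2 .$$
Both $v$ and $W^\top A^nz$ are torn views of $(A^tz)_{t\le2n}$, so they differ by at most $2\Lambda\sqrt{\mathcal D}$. The lemma also gives $\|W\|=\|W^\top\|\le2\Lambda$. Summing over the workers and using (10),
$$\sum_q\|z'\|^2\le\sum_q\Big(\|z\|^2-\mathcal D-2\beta\|\delta\|^2+4\beta\Lambda\|\delta\|\sqrt{\mathcal D}+4\beta^2\Lambda^2\|\delta\|^2\Big)$$
$$\le\sum_q\Big(\|z\|^2-\tfrac12\mathcal D-(2\beta-12\beta^2\Lambda^2)\|\delta\|^2\Big).$$
Since $\mathcal D\ge(1-\|A\|^2)\|z\|^2$, every $\beta\le1/(6\Lambda^2)$ gives geometric convergence. ∎

### C.2 Unsafe Weights

*Proof of Theorem 5.4, part 2.* Take $L=1$ and, for now, $d=6m$.

**Eigenvectors.** The doubly infinite matrix with entries $1/(\pi(k-i+\frac12))$ has norm one, since its Fourier symbol has modulus one. So the $m\times2m$ matrix $V$ defined by
$$V_{i,k}=\frac1{\sqrt2\,\pi(k-i+\frac12)},\qquad V_{i,2m+1-k}=\frac1{\sqrt2\,\pi(i-k+\frac12)}\qquad(1\le i,k\le m)$$
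is a contraction. Appending the rows of $(I-V^\top V)^{1/2}$ gives $2m$ orthonormal columns of length $3m$. Let $u_k\in\mathbb R^d$ be column $k$ followed by its reversal, divided by $\sqrt2$.

**Objective.** Put $B=4d$. Let $H$ have eigenvalue $B^{-2k}$ on $u_k$ and eigenvalue $1$ on the orthogonal complement of the $u_k$. Let $E_a$ be the projection onto $\operatorname{span}\{u_k:k>a\}$, and put $T_a=\lceil B^{2a+1}/\alpha\rceil$. Checking each eigenvalue gives
$$\|A^{T_a}-E_a\|\le2/B,\qquad\|A^{T_a}(I-E_0)\|\le e^{-B}. \tag{16}$$

**Schedule.** Set
$$a_i=\begin{cases}i-1,&i\le m,\\m,&m<i\le5m,\\i-4m-1,&i>5m.\end{cases}$$
Both workers use $r_i=T_{a_i}$ and $s_i=r_{d+1-i}$, with round lengths $n=2r_d$ and $n+1$. Reads and writes then proceed from left to right, and $n+1\le B^{4m}/\alpha$. The round map is (3) with $F_1=A^n$, $F_2=A^{n+1}$ and $G=\sum_iA^{s_i}P_iA^{r_i}$.

**The norm of $G$.** By (16), $G$ is within $4d/B=1$ of $G_0=\sum_iE_{a_{d+1-i}}P_iE_{a_i}$. Consider the unit vectors
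$$x=m^{-1/2}\sum_{k\le m}u_k,\qquad y=m^{-1/2}\sum_{k>m}u_k .$$
For $i>m$ we have $E_{a_i}x=0$. For $i\le m$ we have $a_{d+1-i}=2m-i$, and summing the harmonic series gives
$$(E_{i-1}x)[i]\ge\frac{\log(2(m-i)+3)}{2\pi\sqrt m},\qquad(E_{2m-i}y)[i]\ge\frac{\log(2i+1)}{2\pi\sqrt m}.$$
Hence $\langle y,G_0x\rangle\ge c\log^2m$, and $\|E_0GE_0\|\ge c\log^2m-1$.

**From the norm to an eigenvalue.** Let $\mathcal J$ reverse the coordinates. It commutes with $A$ and fixes each $u_k$, and the choice of $s_i$ gives $\mathcal JG\mathcal J=G^\top$. Therefore $E_0GE_0$ is symmetric.

Replacing $G$ by $E_0GE_0$ in (3) gives a symmetric matrix $M_0$ with spectral radius at least $c\beta\log^2m-2$. By (16), $\|M-M_0\|\le\zeta:=2de^{-B}$.

Every eigenvalue of a perturbation of a symmetric matrix lies within the norm of the perturbation from the original spectrum (Bauer–Fike, see [9]). Along the segment from $M_0$ to $M$, the eigenvalues therefore move continuously inside $2d$ discs of radius $\zeta$. Each moves by at most $4d\zeta\le1$. The spectral radius of $M$ is thus at least $c\beta\log^2m-3$, and Lemma 4.2 applies when $\beta\ge C/\log^2m$.

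**General $d$ and $K$.** Take $m=\lfloor\min\{d/6,\sqrt{\log(\alpha K)}\}\rfloor$. For large $D$ we have $(24m)^{4m}\le\alpha K$ and $\log m\ge c\log D$. Append the remaining coordinates with identity Hessian, and read and write them together with coordinate $6m$. The unstable eigenvalue remains, and Lemma 4.2 applies in dimension $d$. ∎
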